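# BERNOULLI ONE-ARMED BANDITS—FINITELY MANY KNOWN MOMENTS

Claude

*Autonomous unpublished manuscript*

*Abstract.* A Bernoulli arm with a random success probability competes with a known arm under a regular discount sequence $(\alpha_1,\alpha_2,\cdots)$. Berry and Fristedt (1979) bounded the break-even value of the known arm in terms of moments of the prior. We ask how accurate such bounds can be made. For a given mean and variance we find the exact range of the break-even value. For $n$ given moments, put $H=\sum_m\alpha_m/\alpha_1$ and $L=\log(H/n^2)$. If $n\to\infty$ and $L/(\log n)^{1/2}\to\infty$, the largest difference between the break-even values of two priors sharing $n$ moments is asymptotic to $\Phi(L/n)$. The function $\Phi$ is defined through an elliptic integral, and $\Phi(t)\sim t/\pi$ as $t\to0$. Hence, for fixed $\varepsilon\in(0,1)$ and $H\to\infty$, asymptotically $(\log H)/\Phi^{-1}(\varepsilon)$ moments are necessary and sufficient to confine the break-even value of every prior to an interval of length $\varepsilon$.

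**1. Introduction.** At each stage $m=1,2,\cdots$ one of two arms is pulled, and a success earns $\alpha_m$. One arm succeeds with known probability $\lambda$. The outcomes $X_1,X_2,\cdots$ of the other are independent Bernoulli variables given their parameter $\rho$, which has prior distribution $R$ on $[0,1]$. The aim is to maximize expected earnings.

Throughout, $\mathbf A=(\alpha_1,\alpha_2,\cdots)$ is nonnegative, nonincreasing and summable, with $\alpha_1>0$. It is also *regular*: the tails $\gamma_m=\sum_{j\ge m}\alpha_j$ satisfy $\gamma_m\gamma_{m+2}\le\gamma_{m+1}^2$. We call $H=\gamma_1/\alpha_1$ the *effective horizon*. It is the number of stages for $(1,\cdots,1,0,\cdots)$, and it is $1/(1-\alpha)$ for $(1,\alpha,\alpha^2,\cdots)$. Regularity makes $\alpha_m/\gamma_m$ nondecreasing while it is defined, so

$$\gamma_m\le H\alpha_m\quad\text{for all }m. \tag{1.1}$$

Berry and Fristedt (1979), cited below as BF, proved that there is a *break-even value* $\Lambda(R)=\Lambda(\mathbf A,R)$ such that the unknown arm is an optimal first choice exactly when $\lambda\le\Lambda(R)$. Under geometric discounting it is the Gittins index.

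A *rule* is a stopping time $N\in\{1,2,\cdots,\infty\}$ for $X_1,X_2,\cdots$, and it counts the pulls of the unknown arm. Write $P_x$ and $E_x$ when $\rho=x$, and set

$$w_N(x)=\sum_m\alpha_mP_x(N\ge m),\qquad\text{so that}\qquad \alpha_1\le w_N\le\gamma_1 .$$

Theorems 2.1, 2.2 and 4.3 of BF give

$$\Lambda(R)=\max_N\frac{\int x\,w_N\,dR}{\int w_N\,dR}. \tag{1.2}$$

The maximum is attained by a rule that stops only immediately after a failure. We call $\int(x-\lambda)w_N\,dR$ the *gain* of $N$ at $\lambda$. Thus $\Lambda\ge\lambda$ if and only if some gain is nonnegative, and $\Lambda\le\lambda$ if and only if no gain is positive.

Extending work of Bradt, Johnson and Karlin (1956), Theorem 5.1 of BF gives the bounds

$$\Lambda(R)\ge\lambda_k^*=\frac{\sum_m\alpha_mE\rho^{m\wedge(k+1)}}{\sum_m\alpha_mE\rho^{(m-1)\wedge k}},\qquad k=1,2,\cdots,\infty. \tag{1.3}$$

The $k$th bound uses the first $k+1$ moments of $R$. Our subject is the limit on the accuracy of all bounds that use this information.

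DEFINITION 1.1. $D_n(\mathbf A)$ is the supremum of $\Lambda(\mathbf A,R_2)-\Lambda(\mathbf A,R_1)$ over pairs of priors whose first $n$ moments agree.

Any upper and lower bounds computed from $n$ moments are at least $D_n$ apart in the worst case, and the best such bounds are never farther apart. Knowing $n$ moments is the same as knowing the joint law of $X_1,\cdots,X_n$. So $D_n$ also limits every computation that uses only predictive probabilities for the first $n$ pulls.

Herschkorn (1997) bounds an arm by the most variable arm with the same mean, which covers the case $n=1$. Brezzi and Lai (2000) bound the Gittins index by the prior mean plus $\alpha/(1-\alpha)$ prior standard deviations. Yu (2011) compares priors of equal mean by relative log-concavity. Honda and Takemura (2011) use finitely many moments of the *rewards* in a frequentist bandit problem. It is also known that $n$ moments determine $R$ to within order $1/n$ in Wasserstein distance (Tian, Kong and Valiant, 2017; Vinayak et al., 2019). That fact does not control $\Lambda$ uniformly in $H$, because a mass of order $1/H$ can move $\Lambda$ across most of $[0,1]$. We know of no earlier determination of the order of $D_n$.

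In Section 2 we find the exact range of $\Lambda$ given two moments (Theorem 2.1). Section 3 contains estimates for stopping rules, and an example in which all the bounds (1.3) miss $\Lambda$ by nearly 1. In Section 4 we construct priors with $n$ common moments and distant break-even values (Theorem 4.1). In Section 5 we prove that the construction is asymptotically optimal when $n\to\infty$ and $\log(H/n^2)/(\log n)^{1/2}\to\infty$ (Theorem 5.1). In particular,

$$D_n(\mathbf A)\sim\frac{\log(H/n^2)}{\pi n}$$

if $H\to\infty$, $n/\log H\to\infty$, and $n\le H^c$ for a fixed $c<\frac12$.

**2. Known mean and variance.** Put

$$F(x)=\sum_{m\ge1}\alpha_mx^{m-1},\qquad G(x)=\sum_{m\ge1}\gamma_{m+1}x^{m-1}.$$

Then $F(x)=\gamma_1-(1-x)G(x)$. Also $F=w_T$, where $T$ is the time of the first failure.

LEMMA 2.1. *If $N$ stops only immediately after a failure and $0\le x<y\le1$, then*

$$\frac{w_N(y)}{w_N(x)}\le\frac{\gamma_1-(1-y)G(x)}{F(x)}. \tag{2.1}$$

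PROOF. Let $\theta=(y-x)/(1-x)$. The right side of (2.1) is $c=1-\theta+\theta\gamma_1/F(x)$. For a nonzero shifted sequence $(\alpha_m,\alpha_{m+1},\cdots)$, the analogue of $F(x)/\gamma_1$ is

$$1-(1-x)\sum_{j\ge1}(\gamma_{m+j}/\gamma_m)x^{j-1}.$$

By regularity this is nondecreasing in $m$. Shifting the discount sequence therefore does not increase $c$.

By monotone convergence we may assume that $N$ stops no later than the $i$th failure. We use induction on $i$, for all regular sequences at once. Generate a $y$-sequence from an $x$-sequence by changing each failure to a success, independently, with probability $\theta$. Let $T$ be the first failure of the $x$-sequence. On both sequences the rule pulls through stage $T$, which contributes expected weight $F(x)$.

If that failure is changed, the remaining weight on the $y$-sequence is at most $\gamma_{T+1}$, whose mean is $\gamma_1-F(x)$. If it is not changed, the two histories agree through $T$. The rule then either stops on both, as it must when $i=1$, or continues on both with a rule covered by the induction hypothesis. Hence

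$$w_N(y)\le F(x)+\theta[\gamma_1-F(x)]+(1-\theta)c\,[w_N(x)-F(x)]\le c\,w_N(x).\qquad\square$$

THEOREM 2.1. *Let $\mathbf A$ be regular, $0<v\le\mu(1-\mu)$, and $z=\mu-v/(1-\mu)$. The break-even values of the priors with mean $\mu$ and variance $v$ fill the interval*

$$\mu+\frac{v\gamma_2}{\alpha_1+\mu\gamma_2}\ \le\ \Lambda\ \le\ \mu+\frac{vG(z)}{\gamma_1-(1-\mu)G(z)}. \tag{2.2}$$

*The left endpoint is attained by the prior on $\{0,\mu+v/\mu\}$, and the right endpoint by the prior on $\{z,1\}$.*

PROOF. The left endpoint is $\lambda_1^*$, so it is a lower bound by (1.3). For a prior on $\{0,y\}$ the ratio in (1.2) increases with $w_N(y)/w_N(0)$. By (2.1) this quotient is at most $1+y\gamma_2/\alpha_1$. Equality holds for the rule that stops after an initial failure and otherwise never stops, and that rule gives $\lambda_1^*$.

Let $\lambda$ be the right endpoint. Its denominator is at least $F(z)>0$, so $\lambda\ge\mu$. Put

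$$Q=E[(\lambda-\rho)(1-\rho)]=v+(\lambda-\mu)(1-\mu)>0 .$$

The definition of $\lambda$ is equivalent to

$$\gamma_1(\lambda-\mu)=G(z)Q. \tag{2.3}$$

For the prior on $\{z,1\}$, (2.3) says that $T$ has gain zero at $\lambda$. So that prior has $\Lambda\ge\lambda$, and also $\lambda<1$.

Now take any prior with the given moments, and let $w=w_N$ for a rule as in Lemma 2.1. We show that its gain at $\lambda$ is not positive. Put $p_+=E(\rho-\lambda)^+$ and $p_-=E(\lambda-\rho)^+>0$. We may assume $p_+>0$. Define

$$\bar x=\frac{E[\rho(\lambda-\rho)^+]}{p_-},\qquad \bar y=\frac{E[\rho(\rho-\lambda)^+]}{p_+},\qquad W=\frac{E[w(\rho)(\rho-\lambda)^+]}{p_+}.$$

The right side of (2.1) is affine in $y$. Averaging over $y$ gives, for $x<\lambda$,

$$w(x)\ge Wf(x),\qquad f(x)=\frac{F(x)}{\gamma_1-(1-\bar y)G(x)}.$$

On $[0,\lambda]$ we have $(1-\bar y)G(x)<\gamma_1$. Thus $f$ is a power series with nonnegative coefficients there, and so it is convex. By Jensen's inequality the gain is at most $W[p_+-p_-f(\bar x)]$.

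Multiply the last bracket by the positive denominator of $f(\bar x)$. Since $p_--p_+=\lambda-\mu$ and $p_-(1-\bar x)-p_+(1-\bar y)=Q$, the result is

$$G(\bar x)Q-\gamma_1(\lambda-\mu)=[G(\bar x)-G(z)]\,Q. \tag{2.4}$$

The number $z$ is the mean of the distribution proportional to $(1-x)R(dx)$. Reweighting that distribution by the nonincreasing function $(\lambda-x)^+/(1-x)$ gives one with mean $\bar x$. Hence $\bar x\le z$, and (2.4) is not positive.

Mixtures of the two extreme priors have the given moments. By (1.2), $\Lambda$ is continuous in the mixing weight, so every intermediate value occurs. □

REMARK. The lower bound and its sharpness are in BF. The theorem adds that their Example 4.1 contains the opposite extreme. The two extreme priors are the principal representations of the given moments (Karlin and Studden, 1966). Example 3.2 shows that this pattern does not extend to three moments.

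EXAMPLE 2.1. For $\mathbf A=(1,\alpha,\alpha^2,\cdots)$, the exact range of the Gittins index is

$$\mu+\frac{\alpha v}{1-\alpha+\alpha\mu}\ \le\ \Lambda\ \le\ \mu+\frac{\alpha v}{1-\alpha+\alpha v/(1-\mu)}.$$

For Bernoulli arms, therefore, the standard deviation in the bound of Brezzi and Lai can be replaced by the variance.

**3. Estimates for stopping rules.** The first estimate uses a one-sided sequential test of Wald's type.

LEMMA 3.1. *For $\lambda\le1$ and $B>0$ there is a rule $N$ such that*

$$(x-\lambda)w_N(x)\ge\gamma_1(x-\lambda-1/B)^+-\alpha_1(B+1),\qquad0\le x\le1 .$$

PROOF. Let $Z_j=X_1+\cdots+X_j-j\lambda$, and stop when $Z_j<-B$. For $x<\lambda$, Wald's identity gives $(\lambda-x)E_xN\le B+1$, and $w_N(x)\le\alpha_1E_xN$. The case $x=\lambda$ is trivial. For $d=x-\lambda>0$, Hoeffding's lemma makes $e^{-8dZ_j}$ a supermartingale. Then $P_x(N<\infty)\le e^{-8Bd}\le1/(Bd)$, and $w_N(x)\ge\gamma_1P_x(N=\infty)$. □

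Taking $\lambda=y-2\eta$ and $B=1/\eta$ gives, for $0<\eta\le1$,

$$R(\{y\})\ge\frac2{H\eta^2}\quad\Longrightarrow\quad\Lambda(R)\ge y-2\eta. \tag{3.1}$$

EXAMPLE 3.1. Fix $0<x<y<1$ and $\eta\in(0,1)$. Let $R$ put mass $p=2/(H\eta^2)$ at $y$ and the rest at $x$. Then $\Lambda\ge y-2\eta$. The bound $\lambda_k^*$ is the ratio in (1.2) for $w_k(u)=\sum_m\alpha_mu^{(m-1)\wedge k}$. We have $w_k(y)\le\alpha_1/(1-y)+\gamma_1y^k$ and $w_k(x)\ge\alpha_1\vee\gamma_1x^k$. Therefore

$$\frac{p\,w_k(y)}{w_k(x)}\le\frac p{1-y}+\min\{2y^k/\eta^2,\ p(y/x)^k\}.$$

This tends to zero uniformly in $k$ as $H\to\infty$. So $\sup_k\lambda_k^*\to x$, and $\Lambda-\sup_k\lambda_k^*$ can be arbitrarily close to 1.

EXAMPLE 3.2. Let $\alpha_m=(1-p)^{m-1}$. Let $R^-$ put mass $p$ at $\frac12$ and the rest at $x>0$. We let $p\to0$ and then $x\to0$. Consider the rule that stops after an initial failure, and otherwise follows Lemma 3.1 with $B=x^{-1/2}$. In the limit its gain is at least $-\lambda+\frac12(\frac12-\lambda)$. Hence $\liminf\Lambda(R^-)\ge\frac16$.

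The upper principal representation $R^+$ of the first three moments of $R^-$ lives on $\{0,c,1\}$, where $c=E[\rho^2(1-\rho)]/E[\rho(1-\rho)]=x+O(p)$. Its mass at 1 is

$$\frac{E[\rho(\rho-c)^2]}{(1-c)^2}\sim\frac{p(\frac12-x)^2}{2(1-x)^2}.$$

Its bound $\lambda_\infty^*$ therefore tends to $\frac19$. By Example 4.1 of BF, $\Lambda=\lambda_\infty^*$ for any prior supported by $[0,\lambda_\infty^*]\cup\{1\}$. So $\Lambda(R^+)\to\frac19$, and the upper principal representation has the smaller break-even value.

The next lemma limits the effect of a small mass. Its proof is a change of measure of the kind used by Lai and Robbins (1985).

LEMMA 3.2. *For every rule $N$ and $0<a<x\le1$,*

$$w_N(x)\le w_N(a)\left[1+\frac{2H^{1/2}(x-a)}{a(1-a)}\right]^2 .$$

PROOF. If $x-a>(1-a)/2$, this follows from $w_N(x)\le Hw_N(a)$. Otherwise the Kullback–Leibler divergence of Bernoulli$(a)$ from Bernoulli$(x)$ satisfies

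$$\mathrm{kl}(a,x)\le\frac{(x-a)^2}{x(1-x)}\le\left[\frac{2(x-a)}{a(1-a)}\right]^2 .$$

Let $S$ be independent of the observations, with $P(S=m)=\alpha_m/\gamma_1$. Then $P_x(N\ge S)=w_N(x)/\gamma_1$, and by (1.1),

$$E_a(N\wedge S)=\sum_mP_a(N\ge m)\gamma_m/\gamma_1\le Hw_N(a)/\gamma_1 .$$

The event $\{N\ge S\}$ is determined by $(S,X_1,\cdots,X_{N\wedge S})$. The laws of this vector under $a$ and $x$ have divergence $E_a(N\wedge S)\,\mathrm{kl}(a,x)$. Divergence dominates squared Hellinger distance, so

$$[w_N(x)^{1/2}-w_N(a)^{1/2}]^2\le Hw_N(a)\,\mathrm{kl}(a,x).\qquad\square$$

Revealing $\rho$ after some pulls gives an upper bound for $\Lambda$. This idea appears in Theorem 5.2 of BF and in Gutin and Farias (2016). We need an error estimate that is uniform in $\mathbf A$ and $R$. For an integer $m\ge1$ and a rule $N$, put

$$u(x)=\sum_{j\le m}\alpha_jP_x(N\ge j),\qquad s(x)=P_x(N>m),$$

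$$h_{N,\lambda}(x)=(x-\lambda)u(x)+\gamma_{m+1}s(x)(x-\lambda)^+ .$$

Monotonicity of $\mathbf A$ and (1.1) give

$$u\ge\alpha_1,\qquad u\ge m\alpha_ms,\qquad\gamma_{m+1}s\le Hu/m. \tag{3.2}$$

LEMMA 3.3. *Let $0\le\lambda\le1$ and $m\ge1$.*

(i) *If $\Lambda(R)\ge\lambda$, then $\int h_{N,\lambda}\,dR\ge0$ for some $N$.*

(ii) *If $\int h_{N,\lambda}\,dR\ge0$ for some $N$, then $\Lambda(R)\ge\lambda-2m^{-1/2}$.*

PROOF. Since $0\le w_N-u\le\gamma_{m+1}s$, we have $(x-\lambda)w_N\le h_{N,\lambda}$. This proves (i).

For (ii), let $\lambda'=\lambda-2m^{-1/2}$. Let $N'$ agree with $N$ when $N\le m$. When $N>m$, let it start at stage $m+1$ the rule of Lemma 3.1 for $\lambda'$ and $B=m^{1/2}$. Applying that lemma to the shifted discount sequence, and then (3.2),

$$(x-\lambda')w_{N'}\ge h_{N,\lambda}+2m^{-1/2}u-(m^{1/2}+1)\alpha_ms\ge h_{N,\lambda}.\qquad\square$$

**4. Priors with common moments.** For $0<a<b<1$ and $0<g<1$ define

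$$I(a,b)=\int_a^b\left[\frac{b-x}{x(1-x)(x-a)}\right]^{1/2}dx,\qquad\Psi(g)=\inf_{0<a<1-g}I(a,a+g).$$

LEMMA 4.1. *The function $\Psi(g)/g$ is continuous and nondecreasing. It tends to $\pi$ as $g\to0$ and to $\infty$ as $g\to1$. Moreover $I(\frac12,\frac12+g)\sim\pi g$ as $g\to0$.*

PROOF. With $f(x)=[x(1-x)]^{-1/2}$,

$$\frac{I(a,a+g)}g=\int_0^1\left(\frac{1-u}u\right)^{1/2}f(a+gu)\,du. \tag{4.1}$$

Since $f$ is convex, (4.1) is jointly convex in $(a,g)$. Its infimum over $a$ is therefore convex, and so continuous. Contracting $[a,a+g]$ toward $\frac12$ does not increase the integrand, which gives monotonicity. The statements for $g\to0$ follow from $f\ge f(\frac12)=2$ and $\int_0^1[(1-u)/u]^{1/2}du=\pi/2$. As $g\to1$ the integrand tends to $1/u$, and Fatou's lemma applies. □

Let $\Phi:(0,\infty)\to(0,1)$ be the inverse of $\Psi$, and put $\Phi(\infty)=1$. Then $\Phi(t)/t$ is nonincreasing and tends to $1/\pi$ as $t\to0$.

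The integral $I=I(a,b)$ is the rise of a logarithmic potential across the gap in $\Gamma=[0,a]\cup[b,1]$. Consider the branch of

$$\left[\frac{z-b}{z(z-1)(z-a)}\right]^{1/2}$$

that is analytic off $\Gamma$ and asymptotic to $1/z$ at infinity. By Cauchy's formula it equals $\int(z-x)^{-1}\beta(dx)$, where

$$\beta(dx)=\frac1\pi\left[\frac{|x-b|}{x(1-x)|x-a|}\right]^{1/2}dx,\qquad x\in\Gamma, \tag{4.2}$$

is a probability measure. The branch has imaginary boundary values on $\Gamma$ and is positive on $(a,b)$. So, after adding a constant, the continuous function $U(z)=\int\log|z-x|\,\beta(dx)$ satisfies

$$U=0\ \text{ on }[0,a],\qquad U=I\ \text{ on }[b,1].$$

On $(a,b)$ its derivative is the integrand defining $I$. With $g=b-a$, the substitution in (4.1) gives

$$U(b-\delta g)\le I-\delta^{3/2}g,\qquad0<\delta<1. \tag{4.3}$$

For odd $r$, let $J_r$ be the polynomial of degree $r-1$ with $J_r(\sin\phi)=\sin r\phi/(r\sin\phi)$. Then

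$$J_r(0)=1,\qquad|J_r(x)|\le\min\{1,\ 1/(r|x|)\}\quad\text{for }|x|\le1. \tag{4.4}$$

From now on, limits are taken along arbitrary sequences of pairs $(n,\mathbf A)$, and

$$L=\log(H/n^2),\qquad t=L/n .$$

The next proof obtains priors with common moments by duality, as in Lepski, Nemirovski and Spokoiny (1999).

THEOREM 4.1. *If the sequences $\mathbf A$ are regular, $n\to\infty$ and $L\to\infty$, then*

$$\liminf D_n(\mathbf A)/\Phi(L/n)\ge1 .$$

PROOF. Passing to a subsequence, assume $t\to t_0\in[0,\infty]$. Fix $\delta\in(0,\frac14)$. If $t_0=0$, take $a=\frac12$ and $g=(1-\delta)t/\pi$. If $t_0>0$, take $g=(1-\delta)\Phi(t_0)$ and a fixed $a$ with $I(a,a+g)<t_0$. Put $b=a+g$ and $y=b-\delta g$. In both cases $a$ is fixed, and eventually

$$nI\le L,\qquad I=O(g),\qquad ng\to\infty,\qquad g\ge(1-\delta-o(1))\Phi(t).$$

Define a weight $\omega\ge1$ on $\Gamma$ by

$$\omega(x)=1\ \text{ on }[0,a],\qquad\omega(x)=e^{nI}[(x-a)/g]^3\ \text{ on }[b,1].$$

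Let $P$ be a polynomial of degree at most $n$ with $|P|\le\omega$ on $\Gamma$. Let $r$ be the least odd integer with $r\ge1/g$, and set $Q(x)=P(x)J_r(x-y)^3$. On $[b,1]$ we have $(x-a)/g\le1+r|x-y|$. So (4.4) gives $|Q|\le8e^{(n+3r)U}$ on $\Gamma$.

The function $\log|Q|-(n+3r)U$ is subharmonic off $\Gamma$ and bounded above near infinity. By the maximum principle, (4.3), and $rI=O(1)$,

$$|P(y)|\le8e^{(n+3r)U(y)}\le M,\qquad\text{where } M=C\exp(nI-\delta^{3/2}ng)$$

and $C$ is a constant. The Hahn–Banach and Riesz theorems now supply a signed measure $\nu=\nu^+-\nu^-$ on $\Gamma$ such that

$$\int P\,d\nu=P(y)\ \text{ whenever }\deg P\le n,\qquad\int\omega\,d|\nu|\le M. \tag{4.5}$$

Let $p=2/(H\delta^2g^2)$. Since $Hg^2=e^L(ng)^2$ and $nI\le L$, we have $pM\to0$. Hence $\kappa=1-p\,\nu^+(\Gamma)\to1$. Writing $\epsilon_x$ for a unit mass at $x$, define

$$R_1=\kappa\epsilon_a+p\nu^+,\qquad R_2=\kappa\epsilon_a+p\nu^-+p\epsilon_y .$$

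By (4.5), these are probability measures with the same first $n$ moments. By (3.1) with $\eta=\delta g$,

$$\Lambda(R_2)\ge b-3\delta g .$$

Since $H^{1/2}g\to\infty$, Lemma 3.2 gives $w_N(x)\le C'H(x-a)^2w_N(a)$ for all $x\ge b$ and all $N$, with $C'$ constant. Under $R_1$, the gain of $N$ at $a+\delta g$ is therefore at most

$$w_N(a)\Big[-\kappa\delta g+C'pH\int_{[b,1]}(x-a)^3\,d\nu^+\Big]\le g\,w_N(a)\big[-\kappa\delta+2C'\delta^{-2}e^{-nI}M\big].$$

The last bracket tends to $-\delta$. So eventually $\Lambda(R_1)\le a+\delta g$, and $D_n\ge(1-4\delta)g$. Let $\delta\to0$. □

**5. Optimality of the construction.** To bound $D_n$ from above, we fit a polynomial of degree $n$ between two of the functions $h_{N,\lambda}$. Three lemmas are needed. The first places zeros at centers of mass, a standard device in potential theory (Saff and Totik, 1997). We give the proof because we need an error term that does not involve the degree.

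LEMMA 5.1. *Let $\nu$ be a measure on $[0,\pi]$ with integer mass $d$ and a density that is at least $1/\ell$. Suppose that $M\ge1$ and that every interval of length $s\ell$, $0<s\le4$, has mass at most $Ms^{1/2}$. Then there is a real polynomial $p$ of degree $d$ for which*

$$e(\theta)=\log|p(\cos\theta)|-\int\log|\cos\theta-\cos\phi|\,\nu(d\phi)$$

*has the following properties.*

(i) *$e\le CM$ on $[0,\pi]$, where $C$ is an absolute constant.*

(ii) *$e\ge-\log2\pi$ on at least a quarter of each subinterval of length at least $4\ell$.*

PROOF. Divide $[0,\pi]$ into consecutive cells $C_i$ of mass 1. Their lengths $\ell_i$ are at most $\ell$. Let $\phi_i$ be their centers of mass, and put $p(z)=\prod_i(z-\cos\phi_i)$. Fix $\theta$ and write

$$K(\phi)=\log|\cos\theta-\cos\phi|=\log2+\log\left|\sin\frac{\phi-\theta}2\right|+\log\sin\frac{\phi+\theta}2 .$$

Then $e(\theta)=\sum e_i$, where $e_i=K(\phi_i)-\int_{C_i}K\,d\nu$. Both sines have absolute value at least $|\phi-\theta|/\pi$. Hence $-\pi^2/[2(\phi-\theta)^2]\le K''(\phi)<0$ for $\phi\ne\theta$.

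For a cell at distance at least $\ell$ from $\theta$, Taylor's formula about $\phi_i$ gives

$$e_i\le\pi^2\ell\int_{C_i}(\phi-\theta)^{-2}d\phi .$$

These terms sum to at most $2\pi^2$. The other cells lie within $2\ell$ of $\theta$. On each of them the sines vary by at most $\ell/2$, so

$$K(\phi_i)-K(\phi)\le2\log(1+2\ell/|\phi-\theta|).$$

Integrating over dyadic shells about $\theta$ bounds their total by $\sum_{j\ge0}2^{2-j/2}M\log(1+2^{j+1})$. This proves (i).

For (ii), suppose $\theta\in C_i$ and $|\theta-\phi_i|\ge\ell_i/4$. Such points make up at least half of each cell. By concavity, the other cells contribute nonnegative terms, and so does the last summand of $K$ on $C_i$. The middle summand contributes at least $\log[(\ell_i/4\pi)/(\ell_i/2)]=-\log2\pi$. Finally, whole cells cover at least half of any interval of length at least $4\ell$. □

LEMMA 5.2. *Fix $0<\delta<1/100$. Suppose that $n\to\infty$, $L\to\infty$, and that $a$ and $b=a+g$ vary so that*

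$$g\asymp L/n,\qquad a\ge\delta g,\qquad1-b\ge\delta g,\qquad nI(a,b)\ge(1+9\delta)L .$$

*Then eventually there is a polynomial $q$ of degree at most $(1-\delta)n$ such that, on $[0,1]$, $q\le1$ and*

$$(x-b-2\delta g)^+\le q(x)\le(x-a)^++g\,e^{-(1+\delta)L}. \tag{5.1}$$

PROOF. We construct a polynomial probability density that is concentrated near $b$ and very small to the left of $a$, and we integrate it twice. Constants may depend on $\delta$ and on the constants in $g\asymp L/n$.

Put $\sigma^2=a(1-a)$. The hypotheses give $x(1-x)\asymp\sigma^2$ on $[a,b]$, so $I\asymp g/\sigma$. Define $\kappa$ by $2\kappa I=(1+2\delta)L$. Then $2\kappa\le(1-6\delta)n$. Choose $\kappa'\in[\delta n,\delta n+1)$ so that $\kappa+\kappa'$ is an integer.

Use the variable $x=(1-\cos\theta)/2$. Let $\nu$ be $\kappa\beta$, with $\beta$ from (4.2), plus a uniform measure of mass $\kappa'$ on $[0,\pi]$. Its density is at least $1/\ell$, where $\ell=\pi/(\delta n)$. The uniform part has constant potential on $[0,1]$, so the potential of $\nu$ there is $\kappa U$ plus a constant.

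Let $\theta_a$ correspond to $a$. By concavity of the sine,

$$|x-a|=\sin\frac{\theta+\theta_a}2\left|\sin\frac{\theta-\theta_a}2\right|\ge\frac{\sigma|\theta-\theta_a|}\pi .$$

The density of $\beta$ in $\theta$ is therefore at most

$$1+(g/|x-a|)^{1/2}\le1+C(I/|\theta-\theta_a|)^{1/2}.$$

An interval of length $s\ell$, $s\le4$, thus has $\nu$-mass $O(ns\ell+\kappa(Is\ell)^{1/2})=O((sL)^{1/2})$. So Lemma 5.1 applies with $M=O(L^{1/2})$. After multiplication by a constant, it yields a polynomial $p(x)$ of degree $\kappa+\kappa'$ such that

$$\log|p|\le\kappa(U-I)+O(L^{1/2})\quad\text{on }[0,1],$$

while $\log|p|\ge\kappa(U-I)-\log2\pi$ on the set described in (ii). In particular,

$$p^2\le e^{o(L)}\ \text{ on }[0,1],\qquad p^2\le e^{-(1+2\delta)L+o(L)}\ \text{ on }[0,a]. \tag{5.2}$$

Let $r$ be the least odd integer with $r\ge3/(\delta g)$, so that $r\le4/(\delta g)$. Let $j=\lfloor\delta^2ng/4\rfloor\asymp L$, and set

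$$k(x)=p(x)^2J_r(x-b)^{2j}.$$

The degree of $k$ is at most $2\kappa+2\kappa'+2jr\le(1-2\delta)n+2$. By (4.4),

$$\int_{[0,1]\cap\{|x-b|\ge\delta g\}}|x-b|\,J_r(x-b)^{2j}\,dx\le g^29^{-j}. \tag{5.3}$$

To bound $\int k$ from below, consider $W=[b-gL^{-1/2},b]$. On $W$ we have $r|x-b|\to0$, so $J_r(x-b)^{2j}=e^{-o(L)}$. Also $I-U=o(I)$ there, so $\kappa(I-U)=o(L)$. The $\theta$-length of $W$ is at least $2gL^{-1/2}$, which eventually exceeds $4\ell$. Since $dx/d\theta\asymp\sigma$ on $W$, the lower bound for $|p|$ holds on a fixed fraction of $W$. Hence

$$\int_0^1k\,dx\ge g\,e^{-o(L)}. \tag{5.4}$$

Let $\xi$ have density proportional to $k$ on $[0,1]$. By (5.2)–(5.4), eventually

$$E\xi\le b+\delta g+g\,e^{o(L)}9^{-j}\le b+2\delta g,\qquad E(a-\xi)^+\le g\,e^{-(1+\delta)L}.$$

On $[0,1]$, $q(x)=E(x-\xi)^+$ is a polynomial of degree $\deg k+2$, and $q\le1$. Finally,

$$(x-E\xi)^+\le q(x)\le(x-a)^++E(a-\xi)^+,$$

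which gives (5.1). □

The last lemma is an application of Bernstein's estimate for Chebyshev coefficients.

LEMMA 5.3. *Let $f(x)=E_xY$, where $Y\in[0,1]$ is a function of $X_1,\cdots,X_m$. For every integer $d\ge0$, some polynomial of degree at most $d$ is within $2m\,e^{-d^2/(2m)}$ of $f$ on $[0,1]$.*

PROOF. The polynomial $f$ has degree at most $m$, and $|f(z)|\le(|z|+|1-z|)^m$ for complex $z$. On the ellipse $|z|+|1-z|=\cosh\tau$ this is at most $e^{m\tau^2/2}$. So the $i$th Chebyshev coefficient of $f$ on $[0,1]$ is at most $2e^{m\tau^2/2-i\tau}$ in absolute value. Take $\tau=i/m$ and discard the terms with $i>d$. □

THEOREM 5.1. *If the sequences $\mathbf A$ are regular, $n\to\infty$ and $L/(\log n)^{1/2}\to\infty$, where $L=\log(H/n^2)$, then*

$$D_n(\mathbf A)\sim\Phi(L/n).$$

PROOF. By Theorem 4.1, only the upper bound remains. It is trivial along subsequences with $t\to\infty$, since $D_n\le1$. So assume that $t$ is bounded.

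Fix $0<\delta<1/100$ and let $g=(1+9\delta)\Phi(t)$. Then $g\asymp L/n$. Suppose that, along a subsequence, there are priors $R_1,R_2$ with $n$ common moments and

$$\Lambda(R_2)-\Lambda(R_1)\ge(1+3\delta)g .$$

Put $a=\Lambda(R_1)+\delta g$, $b=a+g$ and $\lambda=b+2\delta g$. Then $\lambda\le\Lambda(R_2)\le1$. By Lemma 4.1, $I(a,b)\ge\Psi(g)\ge(1+9\delta)t$. So Lemma 5.2 provides a polynomial $q$ satisfying (5.1).

Let $m=\lceil16/(\delta g)^2\rceil$. By Lemma 3.3(i), there is a rule $N$ with $\int h_{N,\lambda}\,dR_2\ge0$. With $u$ and $s$ defined for this $N$ and $m$, put

$$f(x)=(x-b)u(x)+\gamma_{m+1}s(x)q(x).$$

By (5.1) and (3.2),

$$h_{N,\lambda}+2\delta g\,u\ \le\ f\ \le\ h_{N,a}-g\,u\big[1-(H/m)e^{-(1+\delta)L}\big].$$

Here $H/m\le Hg^2=O(L^2e^L)$, so the bracket tends to 1. Since $u\ge\alpha_1$, eventually

$$h_{N,\lambda}+\delta g\alpha_1\le f\le h_{N,a}-\delta g\alpha_1\quad\text{on }[0,1]. \tag{5.5}$$

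Apply Lemma 5.3 to $u/\gamma_1$ and to $s$, with $d=\lfloor\delta n\rfloor$. Substituting the approximations into $f$ gives a polynomial $P$ of degree at most $n$ with

$$|P-f|\le4H\alpha_1m\,e^{-d^2/(2m)}.$$

Now $d^2/m\asymp L^2$, whereas $\log(Hm/g)=O(L+\log n)=o(L^2)$. So the error is $o(g\alpha_1)$, and (5.5) gives $h_{N,\lambda}\le P\le h_{N,a}$. Because the moments agree,

$$\int h_{N,a}\,dR_1\ge\int P\,dR_1=\int P\,dR_2\ge\int h_{N,\lambda}\,dR_2\ge0 .$$

Lemma 3.3(ii) yields $\Lambda(R_1)\ge a-\delta g/2$, contrary to the choice of $a$. Thus $\limsup D_n/\Phi(t)\le(1+3\delta)(1+9\delta)$. Let $\delta\to0$. □

COROLLARY 5.1. *Let $H\to\infty$ through regular discount sequences.*

(i) *For fixed $\varepsilon\in(0,1)$, the least $n$ with $D_n(\mathbf A)\le\varepsilon$ is asymptotic to $(\log H)/\Psi(\varepsilon)$.*

(ii) *If $n/\log H\to\infty$ and $n\le H^c$ for a fixed $c<\frac12$, then $D_n(\mathbf A)\sim\log(H/n^2)/(\pi n)$.*

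PROOF. For fixed $C>0$ and $n=\lfloor C\log H\rfloor$, Theorem 5.1 gives $D_n\to\Phi(1/C)$. Since $D_n$ is nonincreasing in $n$ and $\Phi$ is strictly increasing, (i) follows. In (ii) the theorem applies with $L/n\to0$. □

REMARK. The bounds (1.3) can miss $\Lambda$ by nearly 1 even when all of them are used (Example 3.1). By (i), a number of moments of order $\log H$ already determines $\Lambda$ to any fixed accuracy, and no smaller order does. We have not determined the asymptotics of $D_n$ when $\log(H/n^2)$ is at most of order $(\log n)^{1/2}$. The lower bound of Theorem 4.1 remains valid there provided $H/n^2\to\infty$.

## REFERENCES

BERRY, D. A. and FRISTEDT, B. (1979). Bernoulli one-armed bandits—arbitrary discount sequences. *Ann. Statist.* **7** 1086–1105.

BRADT, R. N., JOHNSON, S. M. and KARLIN, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.* **27**.

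BREZZI, M. and LAI, T. L. (2000). Incomplete learning from endogenous data in dynamic allocation. *Econometrica* **68** 1511–1516.

GUTIN, E. and FARIAS, V. F. (2016). Optimistic Gittins indices. *Adv. Neural Inf. Process. Syst.* **29**.

HERSCHKORN, S. J. (1997). Bandit bounds from stochastic variability extrema. *Statist. Probab. Lett.* **35** 283–288.

HONDA, J. and TAKEMURA, A. (2011). Stochastic bandit based on empirical moments. arXiv:1105.2879.

KARLIN, S. and STUDDEN, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

LAI, T. L. and ROBBINS, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. in Appl. Math.* **6** 4–22.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

SAFF, E. B. and TOTIK, V. (1997). *Logarithmic Potentials with External Fields*. Springer, Berlin.

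TIAN, K., KONG, W. and VALIANT, G. (2017). Learning populations of parameters. *Adv. Neural Inf. Process. Syst.* **30**.

VINAYAK, R. K., KONG, W., VALIANT, G. and KAKADE, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

YU, Y. (2011). Structural properties of Bayesian bandits with exponential family distributions. arXiv:1103.3089.
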